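\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TL}{T_{\mathrm L}}
\newcommand{\TR}{T_{\mathrm R}}

\title{Fourier's law for anharmonic chains\\ with sparse self-consistent thermostats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heat conduction in an unpinned chain of $N$ anharmonic oscillators made of Hamiltonian segments of length $M$. Only the two end particles of each segment are coupled to Langevin thermostats, and the inner thermostats are tuned so that they exchange no energy with the chain on average. The interaction potential is uniformly convex, with bounded derivatives of order two and higher. Neither the anharmonicity nor the temperature difference has to be small. For every fixed $M$, hence for an arbitrarily small density of thermostats, we prove Fourier's law and local equilibrium in the steady state as $N\to\infty$. The conductivity is given by a Green--Kubo formula. At equilibrium and for large $N$, local control variates reduce the variance of the flux by any prescribed factor. When $M$ grows with $N$, the flux is $N^{-1+o(1)}$ as long as $M=o(\log\log N)$.
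\end{abstract}

\section{Introduction}

The thermal conductivity of an atom chain is usually computed by attaching thermostats at temperatures $\TL>\TR$ to its ends and averaging the energy flux along a trajectory. For a chain of $N$ particles, Fourier's law predicts that the mean flux $J_N$ and the macroscopic temperature profile $T(x)$ satisfy
\begin{equation}\label{eq:fourier}
\lim_{N\to\infty} N J_N=-\kappa(T(x))\,T'(x),\qquad T(0)=\TL,\quad T(1)=\TR .
\end{equation}
Deriving~\eqref{eq:fourier} from a microscopic dynamics is an old problem~\cite{BLR}. For anharmonic forces the steady state is not explicit, and the ergodic theory available at fixed $N$~\cite{CEHR} does not say how $J_N$ depends on $N$. The quantitative estimates of~\cite{Menegaki,Lu} require an anharmonicity which vanishes as a power of $N$.

Roussel and Stoltz~\cite{RS} showed how to reduce statistical errors without knowing the steady state. They add to the flux a control variate $\cL\Phi$, where $\cL$ is the generator and $\Phi$ solves the Poisson equation of a harmonic chain. Their analysis is perturbative and holds at fixed $N$. In their simulations the gain can disappear for long and strongly anharmonic chains. They also observed that, at equilibrium, $\Phi$ affects the variance only through its derivatives in the thermostatted momenta. This suggests asking how far information on these few derivatives travels into the Hamiltonian part of a chain, and how few thermostats suffice for estimates which are uniform in $N$.

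Thermostats can be placed inside a chain without creating energy sources, by choosing their temperatures so that their mean energy exchange vanishes. These self-consistent reservoirs were introduced in~\cite{BRV}, with one reservoir on each particle. Bonetto, Lebowitz and Lukkarinen~\cite{BLL} proved~\eqref{eq:fourier} for this model when the forces are harmonic. The closest earlier work is that of Bonetto, Lebowitz, Lukkarinen and Olla~\cite{BLLO} on pinned anharmonic crystals with quadratic growth. They constructed self-consistent profiles and bounded the linear response conductivity. They left open the uniform boundedness of the profile, on which their bound $J_N=\mathrm O(1/N)$ depends, as well as the convergence of the conductivity. For unpinned anharmonic chains, Letizia and Olla~\cite{LO} derived the evolution of the stretch in a prescribed temperature profile, and Olla and Sasada~\cite{OS} obtained equilibrium energy fluctuations under a conservative noise. In all these works the noise acts on every particle.

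In the present work the noise acts on an arbitrarily small fraction of the particles. We connect in series $K$ boundary-driven chains of the type considered in~\cite{RS}, each of length $M$, and impose self-consistency at the junctions. For uniformly convex potentials with bounded derivatives of order at least two, we prove~\eqref{eq:fourier} and local equilibrium for every $M$, all boundary temperatures and every self-consistent profile (Theorem~\ref{th:fourier}). The underlying bounds on $J_N$ are explicit in $M$ (Theorem~\ref{th:bounds}), so that the density of thermostats may tend to zero slowly. At equilibrium we also obtain local control variates whose efficiency does not deteriorate as $N\to\infty$ (Theorem~\ref{th:variance}). Potentials of quartic growth are not covered, and neither is the chain with only two thermostats.

The proof has two main ingredients. The first is an interpolation inequality which carries bounds on derivatives from a pair of adjacent thermostats across a Hamiltonian segment, whatever the anharmonicity. It combines the Kallman--Rota inequality~\cite{KR} with commutators, as in hypocoercivity~\cite{Villani}, and is related to high-gain observability~\cite{GK}. The use of hypocoercivity to bound Fisher informations uniformly in $N$ comes from~\cite{LO}. The second is an entropy balance for a part of the chain, in the spirit of~\cite{AJM}, which bounds the flux before anything is known about the size of the temperatures. The limit is then identified by adapting the methods of~\cite{GPV,Varadhan}.

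Section~\ref{s:model} describes the model and states the results. Section~\ref{s:strategy} presents the tools on which they rest. The theorems are proved in Appendices~\ref{ap:bounds} and~\ref{ap:limit}, and three auxiliary statements in Appendix~\ref{ap:technical}.

\section{Thermal transport with sparse thermostats}\label{s:model}

We introduce the dynamics in Section~\ref{ss:dynamics} and bound the heat flux in Section~\ref{ss:flux}. The conductivity is defined in Section~\ref{ss:variance}, and Fourier's law is stated in Section~\ref{ss:fourier}.

\subsection{Full dynamics}\label{ss:dynamics}

Let $M,K\geqslant2$ and $N=KM$. The chain has unit masses and free ends. Its state consists of the momenta $p_1,\dots,p_N$ and the stretches $r_1,\dots,r_{N-1}$. The following condition is in force throughout.

\begin{assumption}\label{as:v}
The interaction potential $v$ is smooth, its derivatives of order at least two are bounded, and $0<k_-\leqslant v''\leqslant k_+$.
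\end{assumption}

The ratio $k_+/k_-$ is arbitrary and $v$ need not be even. After a translation we may suppose that $v(0)=v'(0)=0$. We write
\[
v_n'=v'(r_n),\qquad k_n=v''(r_n),\qquad F_n=v'_n-v'_{n-1},\qquad \partial_{q_n}=\partial_{r_{n-1}}-\partial_{r_n},
\]
with the convention that every quantity attached to $r_0$ or $r_N$ vanishes. The $i$-th segment is $\{(i-1)M+1,\dots,iM\}$. The thermostats sit at the ends of the segments:
\[
\cP=\{1\leqslant n\leqslant N:\ n\equiv0\text{ or }1 \bmod M\}.
\]
Their density is $2/M$. For $M=2$ every particle is thermostatted, as in~\cite{BRV}. Fix $\gamma>0$, and set $\gamma_n=\gamma$ for $n\in\cP$ and $\gamma_n=0$ otherwise. Given positive temperatures $(T_b)_{b\in\cP}$, the dynamics is
\begin{equation}\label{eq:dynamics}
\dd r_n=(p_{n+1}-p_n)\,\dd t,\qquad
\dd p_n=(F_n-\gamma_np_n)\,\dd t+\sqrt{2\gamma_nT_n}\,\dd W^n_t ,
\end{equation}
where the $W^n$ are independent Brownian motions. For $n\notin\cP$ the value of $T_n$ plays no role in~\eqref{eq:dynamics}, and we define it as the temperature of the first thermostat to the right of $n$. The generator is
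\[
\cL=\sum_{n=1}^N\left(p_n\partial_{q_n}+F_n\partial_{p_n}\right)+\gamma\sum_{b\in\cP}\left(T_b\partial_{p_b}^2-p_b\partial_{p_b}\right).
\]
We denote by $\E$ the expectation under the invariant probability measure $\pi$. A profile is \emph{self-consistent} if
\[
T_1=\TL,\qquad T_N=\TR,\qquad \E[p_b^2]=T_b\quad\text{for all } b\in\cP\setminus\{1,N\}.
\]
The elements of $\cP\setminus\{1,N\}$ are called inner thermostats.

\begin{prop}\label{prop:fixedN}
For all positive temperatures $(T_b)_{b\in\cP}$, the dynamics~\eqref{eq:dynamics} has a unique invariant probability measure $\pi$. This measure has moments of all orders and a density $\rho$ with finite Fisher information. For all $\TL,\TR>0$ there is at least one self-consistent profile.
\end{prop}

The proof is given in Appendix~\ref{ap:fixedN}. We do not claim that the self-consistent profile is unique. The results below hold for all of them.

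\subsection{Heat flux}\label{ss:flux}

The local energies $e_n=p_n^2/2+v(r_{n-1})$ and the fluxes $j_n=-p_nv_n'$ satisfy
\[
\cL e_n=j_{n-1}-j_n+\gamma_n(T_n-p_n^2).
\]
For a self-consistent profile the mean flux is therefore the same through all bonds:
\begin{equation}\label{eq:J}
J_N:=\E[j_1]=\dots=\E[j_{N-1}]=\gamma\left(\TL-\E[p_1^2]\right)=\gamma\left(\E[p_N^2]-\TR\right).
\end{equation}

\begin{theorem}\label{th:bounds}
Fix $0<T_-<T_+$. Under Assumption~\ref{as:v}, there is $C_*>0$, depending only on $k_\pm$, $\gamma$ and $T_\pm$, such that the following holds with $C_M=\exp(\exp(C_*M))$. If $T_-\leqslant\TR<\TL\leqslant T_+$ and $K\geqslant C_M$, every self-consistent profile satisfies
\[
\frac{\TL-\TR}{C_M}\leqslant NJ_N\leqslant C_M(\TL-\TR),\qquad
\sum_{n=1}^{N-1}\left(\log\frac{T_{n+1}}{T_n}\right)^2\leqslant C_M\frac{(\TL-\TR)^2}{N}.
\]
\end{theorem}

In particular, for fixed $M$ the temperatures are bounded above and away from zero, uniformly in large $N$. The proof is in Appendix~\ref{ap:bounds}.

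\subsection{Asymptotic variance and control variates}\label{ss:variance}

Let $\nu_T$ be the Gibbs measure at temperature $T$, on the finite or the infinite chain, and let $\E_T$ be its expectation. Under $\nu_T$ all coordinates are independent, with densities proportional to $\mathrm e^{-p^2/2T}$ and $\mathrm e^{-v(r)/T}$. When all thermostats are at temperature $T$, the invariant measure is $\nu_T$. If moreover $R=-\cL u$ with $u$ in the domain of $\cL$ in $\mathrm L^2(\nu_T)$, time averages of $R$ along the stationary process have the asymptotic variance
\begin{equation}\label{eq:variance}
\sigma^2_{R,T}=2\,\E_T[Ru]=2\gamma T\sum_{b\in\cP}\E_T\left[(\partial_{p_b}u)^2\right].
\end{equation}
For $\lambda=(\lambda_1,\lambda_M)\in\R^2$ we consider the observable
\[
R_\lambda=\frac1{K-1}\sum_{i=0}^{K-2}\left(\lambda_1\,j_{iM+1}+\lambda_M\,j_{iM+M}\right).
\]
It combines fluxes inside the segments with fluxes between them. Its mean in a self-consistent steady state is $J_N$ when $\lambda_1+\lambda_M=1$.

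A function on the infinite chain is \emph{local} if it depends on finitely many coordinates. We denote by $\cS$ the space of smooth local functions which are bounded together with all their derivatives. We write $\varphi\circ\theta$ for the function obtained from $\varphi$ by raising all indices by $M$.

\begin{theorem}\label{th:variance}
Fix $M\geqslant2$. Under Assumption~\ref{as:v}, the following statements hold.
\begin{itemize}
\item[(i)] For all $T>0$ and $\lambda\in\R^2$, the quantity $N\sigma^2_{R_\lambda,T}$ has a finite limit as $K\to\infty$. The function
\begin{equation}\label{eq:kappa}
\kappa_M(T):=\min_{\lambda_1+\lambda_M=1}\ \lim_{K\to\infty}\frac{N\sigma^2_{R_\lambda,T}}{2T^2}
\end{equation}
is continuous, and $\kappa_M(T)\leqslant M\,\E_T[v'']/(4\gamma)$.
\item[(ii)] For all $T>0$, $\lambda\in\R^2$ and $\varepsilon>0$, there is $\varphi\in\cS$ such that
\[
\limsup_{K\to\infty}N\sigma^2_{R_\lambda+\cL\Phi_N,T}\leqslant\varepsilon,\qquad
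\Phi_N=\frac1{K-1}\sum_i\varphi\circ\theta^i ,
\]
where the sum runs over the translates which fit in the chain.
\end{itemize}
\end{theorem}

Equation~\eqref{eq:kappa} is a Green--Kubo formula. The minimization accounts for the way in which the temperature drop is shared between a segment and the bond joining it to the next one. For $M=2$ and a harmonic potential, the upper bound in~(i) is the conductivity computed in~\cite{BLL}. Statement~(ii) concerns the variance at equilibrium only.

\subsection{Fourier's law}\label{ss:fourier}

\begin{theorem}\label{th:fourier}
Fix $M\geqslant2$. Under Assumption~\ref{as:v}, the function $\kappa_M$ is positive. Let $\TL>\TR>0$, and choose any self-consistent profile for each $K$. Then
\[
\lim_{K\to\infty}NJ_N=\int_{\TR}^{\TL}\kappa_M(T)\,\dd T,\qquad
\lim_{K\to\infty}\ \max_{1\leqslant n\leqslant N}\left|\E[p_n^2]-T\!\left(\frac nN\right)\right|=0,
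\]
where $T(\cdot)$ is the solution of~\eqref{eq:fourier} with $\kappa=\kappa_M$, that is,
\begin{equation}\label{eq:profile}
\int_{T(x)}^{\TL}\kappa_M=x\int_{\TR}^{\TL}\kappa_M,\qquad 0\leqslant x\leqslant1 .
\end{equation}
Moreover, if $n_N/N\to x\in(0,1)$ and $\varphi$ is a continuous local function of at most quadratic growth, then
\[
\E\left[\varphi\big((r_{n_N+m},p_{n_N+m})_m\big)\right]\longrightarrow\E_{T(x)}[\varphi].
\]
\end{theorem}

Theorems~\ref{th:variance} and~\ref{th:fourier} are proved in Appendix~\ref{ap:limit}. The next statement allows the density of thermostats to vanish.

\begin{corollary}
Fix $\TL>\TR>0$, and suppose that Assumption~\ref{as:v} holds and that the profiles are self-consistent. If $N\to\infty$ with $M=o(\log\log N)$, then $J_N=N^{-1+o(1)}$. Moreover, there is a function $K_0$ such that
\[
NJ_N\sim\int_{\TR}^{\TL}\kappa_M(T)\,\dd T\qquad\text{as } M\to\infty \text{ with } K\geqslant K_0(M).
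\]
\end{corollary}

\begin{proof}
In the first case $C_M=N^{o(1)}$, and Theorem~\ref{th:bounds} applies. In the second, use Theorem~\ref{th:fourier} to choose $K_0(M)$ so that the relative error is at most $1/M$ for all $K\geqslant K_0(M)$ and all self-consistent profiles.
\end{proof}

\begin{remark}
The function $K_0$ is not explicit, and we do not determine the behavior of $\kappa_M$ for large $M$. Our method also uses the fact that the inner thermostats come in adjacent pairs. In an infinite harmonic chain damped only at the multiples of $M$, the standing waves $\sin(\pi mn/M)$ with $0<m<M$ are not damped at all.
\end{remark}

\section{General strategy}\label{s:strategy}

The momenta and forces, the logarithmic derivatives of $\rho$, and the derivatives of a solution of the Poisson equation all solve the same linear system. We estimate its solutions in Section~\ref{ss:propagation} and derive the identities for $\rho$ in Section~\ref{ss:score}. Section~\ref{ss:cell} sets up the limiting problem.

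\subsection{Propagation along a segment}\label{ss:propagation}

For a family $x=(x_n)_{1\leqslant n\leqslant N}$ of functions, set
\[
(\cV x)_n=k_n(x_{n+1}-x_n)-k_{n-1}(x_n-x_{n-1}).
\]
A direct computation gives
\begin{equation}\label{eq:commutators}
\cL p_n=F_n-\gamma_np_n,\quad \cL F_n=(\cV p)_n,\quad
[\partial_{p_n},\cL]=\partial_{q_n}-\gamma_n\partial_{p_n},\quad
[\partial_{q_n},\cL]=(\cV\partial_p)_n .
\end{equation}
Here and below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real $\mathrm L^2$ space of the probability measure under consideration. Let $G$ be a dissipative operator on this space, meaning that $\langle Gx,x\rangle\leqslant0$ on its domain. Suppose that $x_n,y_n$ belong to this domain and that
\begin{equation}\label{eq:system}
Gx_n=y_n\pm\gamma_nx_n+f_n,\qquad Gy_n=(\cV x)_n+g_n,\qquad 1\leqslant n\leqslant N.
\end{equation}
Set $a_n=\|x_n\|$, $a_0=a_{N+1}=0$ and $\varepsilon_n=\|f_n\|+\|g_n\|$.

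\begin{lemma}\label{lem:propagation}
There are $C,\omega_0\geqslant1$, depending only on $k_\pm$ and $\gamma$, with the following properties.
\begin{itemize}
\item[(i)] For all $n$, $\|y_n\|^2\leqslant Ca_n(a_{n-1}+a_n+a_{n+1})+C\varepsilon_n^2$.
\item[(ii)] If $n<N$ and $a_{n+1}\geqslant\omega_0\max(a_{n-1},a_n,\varepsilon_n,\varepsilon_{n+1})$, then $a_{n+1}^3\leqslant C\|y_n\|^2a_{n+2}$.
\item[(iii)] Let $1\leqslant b\leqslant b+l\leqslant N$ and $0\leqslant S\leqslant I$. Suppose that $a_{b-1},a_b,\varepsilon_b,\dots,\varepsilon_{b+l}$ are at most $S$, and that $a_b,\dots,a_{b+l+1}$ are at most $I$. Then $a_n\leqslant CS^{\vartheta}I^{1-\vartheta}$ for $b\leqslant n\leqslant b+l$, where $\vartheta=2^{-l}$.
\end{itemize}
\end{lemma}

\begin{proof}
The symmetric form $-\langle Gx,y\rangle-\langle x,Gy\rangle$ is nonnegative. By the Cauchy--Schwarz inequality for this form, for every $t>0$,
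\begin{equation}\label{eq:KR}
|\langle Gx,y\rangle|\leqslant\|x\|\|Gy\|+2\sqrt{\|x\|\|Gx\|\|y\|\|Gy\|}
\leqslant t\|Gx\|\|y\|+\left(1+t^{-1}\right)\|x\|\|Gy\|.
\end{equation}
Taking $(x,y)=(x_n,y_n)$ and $t=1/2$ gives $\|y_n\|^2\leqslant3(\gamma a_n+\varepsilon_n)\|y_n\|+6a_n\|Gy_n\|$, which implies~(i).

For~(ii), write $a=a_{n+1}$ and let $m$ be the maximum in the statement, so that $m\leqslant a$. By~\eqref{eq:system} and~(i),
\[
\langle Gy_n,x_{n+1}\rangle\geqslant k_-a^2-Cma,\qquad \|Gy_n\|\leqslant Ca,\qquad
\|Gx_{n+1}\|\leqslant C\left(a+\sqrt{a\,a_{n+2}}\right).
\]
Inequality~\eqref{eq:KR} with $(x,y)=(y_n,x_{n+1})$ and $t$ small gives
\[
a^2\leqslant Cma+C\|y_n\|a+C\|y_n\|\sqrt{a\,a_{n+2}}.
\]
Since $\|y_n\|^2\leqslant Cma$ by~(i), the first two terms on the right add up to at most $a^2/2$ when $\omega_0$ is large. This proves~(ii).

For~(iii), set $m_n=\max(S,a_b,\dots,a_n)\leqslant I$. Statements~(i) and~(ii) give $m_{n+1}^2\leqslant Cm_nI$ for $b\leqslant n<b+l$. It remains to iterate this inequality, starting from $m_b=S$.
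\end{proof}

When $f=g=0$, statement~(iii) with $b=1$, $l=N-1$, $S=a_1$ and $I=\max_na_n$ gives, together with~(i),
\begin{equation}\label{eq:continuation}
\max_n\left(\|x_n\|+\|y_n\|\right)\leqslant C(N)\,\|x_1\|,
\end{equation}
where $C(N)$ depends only on $N$, $k_\pm$ and $\gamma$.

\subsection{Logarithmic derivatives of the invariant measure}\label{ss:score}

For $\alpha\in\{p_n,q_n,r_n\}$, let $Z_\alpha=\partial_\alpha\rho/\rho\in\mathrm L^2(\pi)$. Then $\E[Z_\alpha\varphi]=-\E[\partial_\alpha\varphi]$ whenever $\varphi$ is smooth and grows polynomially together with its gradient. We compare $\pi$ with the local Gibbs measure proportional to $\mathrm e^{-U}$, and set
\[
\beta_n=\frac1{T_n},\qquad \delta_n=\beta_{n+1}-\beta_n,\qquad U=\sum_{n=1}^N\beta_ne_n,\qquad Y_\alpha=Z_\alpha+\partial_\alpha U,
\]
with $\delta_N=0$. Note that $\delta_n=0$ for $n\notin\cP$, and that
\begin{equation}\label{eq:Y}
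Y_{p_n}=Z_{p_n}+\beta_np_n,\qquad Y_{q_n}=Z_{q_n}-\beta_nF_n-\delta_nv_n',\qquad
\E[p_n\varphi]=T_n\E\left[\partial_{p_n}\varphi+Y_{p_n}\varphi\right].
\end{equation}
Let $\cL^*$ be the adjoint of $\cL$ in $\mathrm L^2(\pi)$. Both operators generate contraction semigroups, so both are dissipative. Let $\Pi_n$ be the conditional expectation under $\pi$ given $(p_1,r_1,\dots,r_{n-1},p_n)$.

\begin{lemma}\label{lem:score}
For every $\beta\in\R$, the functions $x_n=Z_{p_n}+\beta p_n$ and $y_n=Z_{q_n}-\beta F_n$ solve~\eqref{eq:system} with $G=\cL^*$, the minus sign, $f_n=2\gamma_n\beta T_nY_{p_n}$ and $g_n=0$. Moreover, for $1\leqslant n\leqslant N$,
\begin{equation}\label{eq:balance}
\gamma\sum_{c\in\cP,\ c\leqslant n}\left(T_c\|\Pi_nY_{p_c}\|^2+1-\beta_c\E[p_c^2]\right)=\E\left[v_n'\,\Pi_nZ_{p_n}\right].
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{ap:fixedN}. Its first part is a stationary form of the evolution of logarithmic derivatives along the time-reversed process; compare~\cite{FJ}. Identity~\eqref{eq:balance} is the entropy balance of the first $n$ particles.

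\subsection{Ideal control variate for the infinite chain}\label{ss:cell}

Fix $T=1/\beta$, and extend $\cP$ and $\gamma_n$ periodically to $\Z$. A \emph{direction} is one of the symbols $\alpha=p_n$ or $q_n$ with $n\in\Z$, and $\alpha+M$ is the same symbol at site $n+M$. The adjoints in $\mathrm L^2(\nu_T)$ are $\partial_{p_n}^*=-\partial_{p_n}+\beta p_n$ and $\partial_{q_n}^*=-\partial_{q_n}-\beta F_n$.

A \emph{field} is a family $\xi=(\xi_\alpha)$ in $\mathrm L^2(\nu_T)$ such that $\xi_{\alpha+M}=\xi_\alpha\circ\theta$. Fields form a Hilbert space for the scalar product $(\xi,\eta)=\sum_{n=1}^M\E_T[\xi_{p_n}\eta_{p_n}+\xi_{q_n}\eta_{q_n}]$. Each $\varphi\in\cS$ defines a field by $(D\varphi)_\alpha=\sum_{i\in\Z}\partial_\alpha(\varphi\circ\theta^i)$. We denote by $\cG_T$ the closure of $D\cS$. A field is \emph{closed} if
\[
\E_T[\xi_\alpha\,\partial^*_{\alpha'}\varphi]=\E_T[\xi_{\alpha'}\,\partial^*_{\alpha}\varphi]\qquad\text{for all }\alpha,\alpha'\text{ and all }\varphi\in\cS .
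\]
The elements of $\cG_T$ are closed. The following converse is a version of Varadhan's lemma on closed forms~\cite{Varadhan}. It is proved in Appendix~\ref{ap:closed}.

\begin{lemma}\label{lem:closed}
If $\xi$ is closed and $\E_T[\xi_{q_n}]=0$ for all $n$, then $\xi\in\cG_T$.
\end{lemma}

Extend $\lambda\in\R^2$ to an $M$-periodic sequence which vanishes outside $\cP$, and define the bounded forms
\[
B(\xi,\eta)=\sum_{n=1}^M\E_T\left[\gamma_n\xi_{p_n}\eta_{p_n}+\xi_{q_n}\eta_{p_n}-\xi_{p_n}\eta_{q_n}\right],\qquad
\ell_\lambda(\eta)=-\sum_{n=1}^M\lambda_n\E_T\left[v_n'\eta_{p_n}\right].
\]
When one argument is $D\varphi$, translation invariance allows us to replace $(D\varphi)_\alpha$ by $\partial_\alpha\varphi$ and to sum over all $n\in\Z$. The gradient of the ideal control variate for $R_\lambda$ is a field $\zeta^\lambda\in\cG_T$ such that
\begin{equation}\label{eq:cell}
B(\eta,\zeta^\lambda)=\ell_\lambda(\eta)\qquad\text{for all }\eta\in\cG_T .
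\end{equation}
We shall see that the local limits of $NY$ solve the transposed problem, with the temperature gradient in place of $\lambda$. Pairing the two solutions gives Fourier's law. All these limits are taken in the following sense.

\begin{lemma}\label{lem:limits}
Let $\mu_k$ be probability measures on finite or infinite chains, $\Lambda_k\subset\Z$ intervals with $|\Lambda_k|\to\infty$, and $\xi^k_\alpha\in\mathrm L^2(\mu_k)$. Suppose that, for every direction $\alpha$ and every continuous local $\varphi$ of at most quadratic growth, the following expressions are defined for large $k$ and satisfy
\[
\max_{i\in\Lambda_k}\left|\mu_k(\varphi\circ\theta^i)-\E_T[\varphi]\right|\to0,\qquad
\limsup_{k\to\infty}\frac1{|\Lambda_k|}\sum_{i\in\Lambda_k}\|\xi^k_{\alpha+iM}\|^2\leqslant A .
\]
Then there is a field $\xi$ with $\|\xi_\alpha\|^2\leqslant A$ such that, along a subsequence,
\[
\frac1{|\Lambda_k|}\sum_{i\in\Lambda_k}\mu_k\left(\xi^k_{\alpha+iM}\ \varphi\circ\theta^i\right)\longrightarrow\E_T[\xi_\alpha\varphi]
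\]
for every $\alpha$ and every continuous local $\varphi$ of at most linear growth.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the upper limit of the modulus of the last average is at most $\sqrt A\,\|\varphi\|_{\mathrm L^2(\nu_T)}$. Extract a subsequence along which the averages converge for a countable family of functions which is dense in $\mathrm L^2(\nu_T)$. The bound extends the convergence to all $\varphi$, and the Riesz theorem provides $\xi_\alpha$. Translating $\alpha$ and $\varphi$ by one period changes the sum by two terms of order $|\Lambda_k|^{1/2}$, so $\xi$ is a field.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:bounds}}\label{ap:bounds}

In this appendix $C\geqslant1$ denotes a constant which is at most $\exp(\exp(C_*M))$ for some $C_*$ depending only on $k_\pm$, $\gamma$ and $T_\pm$. This property is preserved by products and by raising to the power $M$ or $2^M$. Fix a self-consistent profile, and set
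\[
a_n=\|p_n\|>0,\qquad a_0=a_{N+1}=0,\qquad s_b=T_b\|Y_{p_b}\|^2,\qquad s=\sum_{b\in\cP}s_b .
\]
Identity~\eqref{eq:balance} with $n=N$, together with~\eqref{eq:J}, gives the entropy production:
\begin{equation}\label{eq:production}
\gamma s=J_N\left(\frac1{\TR}-\frac1{\TL}\right).
\end{equation}
Hence $0\leqslant J_N\leqslant\gamma\TL$ and $s\leqslant T_+/T_-$. At an inner thermostat we have $a_b^2=T_b$, and $\E[\cL p_b^2]=0$ gives $\E[p_bF_b]=0$.

\paragraph{Step 1: ratios of neighboring kinetic energies.}
Let $m_n=\max(a_{n-1},a_n)$ and $\omega_n=a_{n+1}/m_n$, so that $\omega_N=0$. We claim that $\omega_n\leqslant C$ for all $n$.

By~\eqref{eq:commutators}, Lemma~\ref{lem:propagation} applies to $(x,y)=(p,F)$ with $G=\cL$ and $f=g=0$. If $\omega_n\geqslant\omega_0$, it gives $\|F_n\|^2\leqslant C_0m_na_{n+1}$, where $C_0\geqslant1$ depends only on $k_\pm$ and $\gamma$. At an inner thermostat this bound improves. Indeed, $\E[\cL(p_nF_n)]=0$ and~\eqref{eq:Y} give
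\[
\|F_n\|^2=-\E[p_n(\cV p)_n]\leqslant T_n\left|\E[Y_{p_n}k_np_{n+1}]\right|+3k_+m_n^2
\leqslant C_0\left(\sqrt{s_n}+\omega_n^{-1}\right)m_na_{n+1}.
\]
When $\omega_n\geqslant\omega_0$ we also have $\omega_{n+1}=a_{n+2}/a_{n+1}$. After increasing $C_0$, Lemma~\ref{lem:propagation}(ii) then yields
\[
\omega_n\leqslant C_0\,\omega_{n+1}\quad\text{at every site},\qquad
\omega_n\leqslant C_0\left(\sqrt{s_n}+\omega_n^{-1}\right)\omega_{n+1}\quad\text{at inner thermostats}.
\]
Set $\Omega=\max(\omega_0,2C_0^M)$, and call $n$ good if it is an inner thermostat with $\sqrt{s_n}\leqslant1/\Omega$. If $\omega_n\geqslant\Omega$, then $\omega_{n+1}\geqslant C_0^{-1}\omega_n$ in all cases, and $\omega_{n+1}\geqslant C_0^{M-1}\omega_n$ when $n$ is good.

At most $n_0=2+\Omega^2T_+/T_-$ thermostats fail to be good. Any $l$ consecutive sites thus contain at least $l/M-1-n_0$ good ones. As long as the sequence stays above $\Omega$, we therefore have $\omega_{n+l}\geqslant C_0^{-M(1+n_0)}\omega_n$. If some $\omega_n$ were at least $\Omega\,C_0^{M(1+n_0)}$, all later terms would be at least $\Omega$ by induction. This contradicts $\omega_N=0$, and the claim follows.

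The same argument applies from right to left. Consequently
\begin{equation}\label{eq:ratios}
C^{-1}m_n\leqslant m_{n+1}\leqslant Cm_n,\qquad \|F_n\|^2\leqslant Ca_nm_n,\qquad 1\leqslant n\leqslant N .
\end{equation}

\paragraph{Step 2: upper bound on the flux.}
Apply~\eqref{eq:balance} at an inner thermostat $b$. The left-hand side is at least $J_N/\TL$. On the right-hand side we use $\E[v'_{b-1}\Pi_bZ_{p_b}]=\E[v'_{b-1}Z_{p_b}]=0$ and $\E[F_bp_b]=0$. This gives
\begin{equation}\label{eq:current}
\frac{J_N}{\TL}\leqslant\E\left[F_b\,\Pi_bY_{p_b}\right]\leqslant\frac{\|F_b\|}{\sqrt{T_b}}\,\sqrt{s_b}.
\end{equation}
In each of the $K-1$ pairs $\{iM,iM+1\}$, choose for $b$ a site of highest temperature. By~\eqref{eq:ratios}, $\|F_b\|^2\leqslant CT_b$. Squaring~\eqref{eq:current} and summing over the pairs gives $(K-1)J_N^2\leqslant Cs$. In view of~\eqref{eq:production},
\begin{equation}\label{eq:upper}
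J_N\leqslant C\,\frac{\TL-\TR}N,\qquad s\leqslant C\,\frac{(\TL-\TR)^2}N .
\end{equation}

\paragraph{Step 3: ratios of neighboring temperatures.}
Let $b$ be as in Step~2, and let $c$ be the other site of the pair. Since $\partial_{p_b}(\cV p)_c\geqslant k_-$, the identity $\E[\cL(p_bF_c)]=0$, combined with~\eqref{eq:Y} and~\eqref{eq:ratios}, gives
\[
\left(k_--C\sqrt{s_b}\right)a_b^2\leqslant\E[p_b(\cV p)_c]=-\E[(F_b-\gamma p_b)F_c]\leqslant Ca_b^{3/2}a_c^{1/2}.
\]
For $K\geqslant C$, the factor in parentheses on the left is at least $k_-/2$ by~\eqref{eq:upper}, so that $T_b\leqslant CT_c$. Similarly, \eqref{eq:J} and~\eqref{eq:upper} give $\TL/2\leqslant a_1^2\leqslant\TL$ and $\TR\leqslant a_N^2\leqslant2\TR$. Together with~\eqref{eq:ratios}, this shows that
\begin{equation}\label{eq:comparable}
T_n\leqslant CT_{n'}\quad\text{if }|n-n'|\leqslant5M,\qquad \|p_n\|^2+\|F_n\|^2\leqslant CT_n .
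\end{equation}

\paragraph{Step 4: Fisher information inside the segments.}
Define
\[
I^2=\sum_{n=1}^N\left(T_n\|Y_{p_n}\|^2+T_n^2\delta_n^2\right),
\]
which is finite by Proposition~\ref{prop:fixedN}. Fix the $i$-th segment, with first site $b$ and last site $b'$. Let $I_i^2$ and $S_i^2$ be the parts of the sums $I^2$ and $s$ coming from the sites within distance $2M$ of $b$. Note that $S_i\leqslant I_i$. For $c\in\cP$, let $x^c,y^c,f^c$ be given by Lemma~\ref{lem:score} with $\beta=\beta_c$. If $c$ and $n$ are within distance $2M$ of $b$, then~\eqref{eq:comparable} implies
\begin{equation}\label{eq:crude}
\sqrt{T_b}\,\|x_n^c\|\leqslant CI_i,\qquad \sqrt{T_b}\left(\|x^c_c\|+\|f_n^c\|\right)\leqslant CS_i .
\end{equation}

Suppose first that $i\geqslant2$, and let $c=b-1$. Lemma~\ref{lem:propagation}(i) gives $T_b(\|y_c^c\|^2+\|y_b^b\|^2)\leqslant CS_iI_i$. Since $\partial_{q_c}F_b=\partial_{q_b}F_c=k_c$, integration by parts shows that
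\[
T_c\,\E[y_c^cF_b]-T_b\,\E[y_b^bF_c]=(T_b-T_c)\,\E[k_c].
\]
It follows that $T_c|\delta_c|\leqslant C\sqrt{S_iI_i}$. As $x^b_{c}=Y_{p_c}+\delta_cp_c$, we obtain $\sqrt{T_b}\,\|x^b_{b-1}\|\leqslant C\sqrt{S_iI_i}$. For $i=1$ this last bound holds by convention.

We can now apply Lemma~\ref{lem:propagation}(iii) to $x^b$, with $l=M-1$. It gives
\[
\sqrt{T_b}\,\|x_n^b\|\leqslant CS_i^{\vartheta}I_i^{1-\vartheta},\qquad b\leqslant n\leqslant b',\qquad \vartheta=2^{-M}.
\]
At the last site, $Y_{p_{b'}}-x^b_{b'}=\delta_bp_{b'}$ and $a_{b'}^2\geqslant T_{b'}$, so that $T_b|\delta_b|$ obeys the same bound. So does $\sqrt{T_n}\|Y_{p_n}\|$ for $b\leqslant n\leqslant b'$, because $Y_{p_b}=x^b_b$ and $Y_{p_n}=x_n^b+\delta_bp_n$ for $n>b$. Summing over the segments and using H\"older's inequality, we find $I^2\leqslant Cs^{\vartheta}I^{2-2\vartheta}$, that is, $I^2\leqslant Cs$. Adding the bound given by Lemma~\ref{lem:propagation}(i) and~\eqref{eq:crude}, we arrive at
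\begin{equation}\label{eq:fisher}
\sum_{n=1}^N\left(T_n\|Y_{p_n}\|^2+T_n\|Z_{q_n}-\beta_nF_n\|^2+T_n^2\delta_n^2\right)\leqslant Cs .
\end{equation}

By~\eqref{eq:comparable}, $|\log(T_{n+1}/T_n)|\leqslant CT_n|\delta_n|$. The bound on the profile thus follows from~\eqref{eq:fisher} and~\eqref{eq:upper}. Finally, the Cauchy--Schwarz inequality gives $\log^2(\TL/\TR)\leqslant CNs$, and~\eqref{eq:production} turns this into the lower bound on $J_N$. \qed

\section{Proofs of Theorems~\ref{th:variance} and~\ref{th:fourier}}\label{ap:limit}

From now on $M$ is fixed. Constants denoted by $C$ do not depend on $N$, and are locally uniform in the prescribed temperatures.

\subsection{Proof of Theorem~\ref{th:variance}}

In this section all thermostats are at temperature $T$. We write $\|\nabla u\|^2=\sum_n(\|\partial_{p_n}u\|^2+\|\partial_{q_n}u\|^2)$, and denote by $\mathrm H^1_0$ the space of functions $u\in\mathrm L^2(\nu_T)$ of mean zero such that $\|\nabla u\|<\infty$.

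\begin{lemma}\label{lem:poisson}
For every $w\in\mathrm H^1_0$ there is $u\in\mathrm H_0^1$, in the domain of $\cL$, such that $-\cL u=w$ and
\begin{equation}\label{eq:poisson}
\|\nabla u\|^2\leqslant C\sum_{b\in\cP}\|\partial_{p_b}u\|^2+C\|\nabla w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The space $C_c^\infty$ is a core for $\cL$ (see Appendix~\ref{ap:fixedN}). It is also a core for the adjoint, which is conjugate to $\cL$ by the reversal of momenta. The domain of $\cL$ therefore consists of the $u\in\mathrm L^2(\nu_T)$ such that $\cL u\in\mathrm L^2(\nu_T)$ in the sense of distributions.

Let $z\geqslant0$, and suppose that $u\in\mathrm H^1_0$ solves $(z-\cL)u=w$. By~\eqref{eq:commutators}, $x_n=\partial_{p_n}u$ and $y_n=-\partial_{q_n}u$ solve~\eqref{eq:system} with $G=\cL-z$, the plus sign, $f_n=-\partial_{p_n}w$ and $g_n=\partial_{q_n}w$. On the segment starting at $b$, apply Lemma~\ref{lem:propagation}(iii) with $l=M-1$ and
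\[
S=a_{b-1}+a_b+\sum_{n=b}^{b+M-1}\varepsilon_n,\qquad I=S+\sum_{n=b}^{b+M}a_n .
\]
Summing over the segments with H\"older's inequality, and then using Lemma~\ref{lem:propagation}(i), gives~\eqref{eq:poisson} uniformly in $z$.

We also have $\gamma T\sum_b\|\partial_{p_b}u\|^2\leqslant\langle w,u\rangle$. With the Poincar\'e inequality for $\nu_T$, this gives $\|\nabla u\|\leqslant C(N)\|\nabla w\|$, again uniformly in $z$. Since the drift is Lipschitz and the noise is additive, the norm of $\mathrm e^{t\cL}$ on $\mathrm H^1_0$ grows at most exponentially. Hence $z-\cL$ is invertible on $\mathrm H^1_0$ for large $z$. By the uniform bound, Neumann series extend the invertibility down to $z=0$ in finitely many steps.
\end{proof}

\paragraph{Existence of $\zeta^\lambda$.}
Let $u_N$ be given by Lemma~\ref{lem:poisson} for $w=(K-1)R_\lambda$. For $\varphi\in\mathrm H^1(\nu_T)$,
\begin{equation}\label{eq:w}
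\langle w,\varphi\rangle=-T\sum_{n\leqslant N-M}\lambda_n\E_T[v_n'\partial_{p_n}\varphi].
\end{equation}
Taking $\varphi=u_N$ and using~\eqref{eq:variance} gives $\sum_b\|\partial_{p_b}u_N\|^2\leqslant CK$. Since $\|\nabla w\|^2\leqslant CK$, we conclude that $\|\nabla u_N\|^2\leqslant CK$. Writing $\cL=T\sum_n(\partial^*_{p_n}\partial_{q_n}-\partial^*_{q_n}\partial_{p_n}-\gamma_n\partial^*_{p_n}\partial_{p_n})$, the Poisson equation becomes
\begin{equation}\label{eq:weak}
\langle w,\varphi\rangle=T\sum_{n=1}^N\E_T\left[\gamma_n\partial_{p_n}\varphi\,\partial_{p_n}u_N+\partial_{q_n}\varphi\,\partial_{p_n}u_N-\partial_{p_n}\varphi\,\partial_{q_n}u_N\right].
\end{equation}
The choice $\varphi=r_n$ shows that $\E_T[\partial_{p_n}u_N]$ does not depend on $n$. The choice $\varphi=p_n$ gives $\E_T[\partial_{q_n}u_N]=\gamma_n\E_T[\partial_{p_n}u_N]$. Since $\sum_n\partial_{q_n}=0$, all these means vanish.

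Apply Lemma~\ref{lem:limits} to $\partial_\alpha u_N$, with the intervals $[\sqrt K,K-\sqrt K]\cap\Z$. Any limit $\zeta^\lambda$ is closed and has components of mean zero, so it belongs to $\cG_T$ by Lemma~\ref{lem:closed}. Averaging~\eqref{eq:w} and~\eqref{eq:weak} over translates of $\varphi\in\cS$ shows that it solves~\eqref{eq:cell}. Its norm is bounded locally uniformly in $T$.

We have $B(\eta,\eta)=\gamma(\|\eta_{p_1}\|^2+\|\eta_{p_M}\|^2)$. The components $\zeta^\lambda_{p_b}$ with $b\in\cP$ are therefore the same for all solutions of~\eqref{eq:cell}, and they are linear in $\lambda$. We may thus define the bilinear form
\[
Q_T(d,\lambda)=\ell_d(\zeta^\lambda),\qquad d,\lambda\in\R^2,
\]
which satisfies $Q_T(\lambda,\lambda)=B(\zeta^\lambda,\zeta^\lambda)\geqslant0$. By the Cauchy--Schwarz inequality, the $\mathrm O(\sqrt K)$ segments omitted near the ends contribute $o(K)$ to~\eqref{eq:w} when $\varphi=u_N$. Hence
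\begin{equation}\label{eq:limitvariance}
\frac\gamma K\sum_{b\in\cP}\|\partial_{p_b}u_N\|^2=\frac{\langle w,u_N\rangle}{TK}\longrightarrow Q_T(\lambda,\lambda),
\qquad N\sigma^2_{R_\lambda,T}\longrightarrow2TM\,Q_T(\lambda,\lambda).
\end{equation}

\paragraph{Properties of $Q_T$.}
Let $\cR$ be the involution of $\cG_T$ induced by $\varphi(r,p)\mapsto\varphi(r,-p)$. Then $B(\cR\xi,\cR\eta)=B(\eta,\xi)$ and $\ell_d(\cR\eta)=-\ell_d(\eta)$. Consequently $B(-\cR\zeta^d,\eta)=\ell_d(\eta)$ for $\eta\in\cG_T$, and
\[
\ell_d(\zeta^\lambda)=B(-\cR\zeta^d,\zeta^\lambda)=\ell_\lambda(-\cR\zeta^d)=\ell_\lambda(\zeta^d).
\]
So $Q_T$ is symmetric. It is also continuous in $T$. Indeed, along any sequence of temperatures converging to $T$, Lemmas~\ref{lem:limits} and~\ref{lem:closed} show that the fields $\zeta^\lambda$ have limit points, and that these solve~\eqref{eq:cell} at temperature $T$.

We next show that $Q_T(e,e)>0$ for $e=(1,-1)$. Otherwise $\zeta=\zeta^e$ satisfies $\zeta_{p_b}=0$ for all $b\in\cP$, and closedness gives $\E_T[\zeta_\alpha\partial^*_{p_b}\psi]=0$ for all $\alpha$ and all $\psi\in\cS$. Take $\eta=D(\partial^*_{p_b}\psi)$ in~\eqref{eq:cell}, where $\psi$ is smooth and compactly supported in finitely many variables including $p_b$. Since $[\partial_{p_b},\partial_{p_b}^*]=\beta$, what remains is $\E_T[\psi\zeta_{q_b}]=e_b\E_T[\psi v_b']$. Thus $\zeta_{q_M}=-v'_M$ and $\zeta_{q_{M+1}}=v'_{M+1}$. Closedness with $\varphi=1$ requires $\E_T[\zeta_{q_M}F_{M+1}]=\E_T[\zeta_{q_{M+1}}F_M]$. This reads $\E_T[(v'_M)^2]=0$, which is false.

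It follows that $Q_T(\lambda,\lambda)$ has a unique minimizer $\lambda_*$ on the line $\lambda_1+\lambda_M=1$, and that the minimum $g(T)$ is continuous. By~\eqref{eq:limitvariance} and the optimality condition $Q_T(e,\lambda_*)=0$,
\begin{equation}\label{eq:optimal}
\kappa_M(T)=\frac{M g(T)}T,\qquad \ell_d(\zeta^{\lambda_*})=(d_1+d_M)\,g(T)\quad\text{for all } d\in\R^2 .
\end{equation}

\paragraph{Upper bound.}
Let $\zeta=\zeta^{\lambda_*}$. By truncation, the fields $Dv(r_n)$ and $Dp_n^2$ belong to $\cG_T$. Testing~\eqref{eq:cell} with the first gives $\E_T[v_n'\zeta_{p_{n+1}}]=\E_T[v_n'\zeta_{p_n}]$. For $n\notin\cP$, the second gives $\E_T[p_n\zeta_{q_n}]=0$, hence $\E_T[F_n\zeta_{p_n}]=0$ by closedness. Together with~\eqref{eq:optimal}, these identities show that
\[
\E_T[v_b'\zeta_{p_b}]=\E_T[v'_{b-1}\zeta_{p_b}]=-g(T),\qquad b\in\cP .
\]
The functions $v_b'$ and $v'_{b-1}$ are orthogonal, with squared norm $T\,\E_T[v'']$. Bessel's inequality gives $g=B(\zeta,\zeta)\geqslant4\gamma g^2/(T\,\E_T[v''])$. This completes the proof of~(i).

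\paragraph{Control variates.}
For $\varphi\in\cS$ we have $(K-1)(R_\lambda+\cL\Phi_N)=-\cL\big(u_N-\sum_i\varphi\circ\theta^i\big)$. Expand the squares in~\eqref{eq:variance}. The terms quadratic in $u_N$ converge by~\eqref{eq:limitvariance}, and the cross terms by Lemma~\ref{lem:limits}. Therefore
\[
N\sigma^2_{R_\lambda+\cL\Phi_N,T}\longrightarrow2\gamma TM\sum_{b\in\{1,M\}}\left\|\zeta^\lambda_{p_b}-(D\varphi)_{p_b}\right\|^2 .
\]
Since $\zeta^\lambda\in\cG_T$, the limit can be made arbitrarily small, which proves~(ii). \qed

\subsection{Local equilibrium}

We return to self-consistent profiles, with $K$ large. By Theorem~\ref{th:bounds}, the temperatures stay in a compact subset of $(0,\infty)$, and $|T_n-T_m|\leqslant C\sqrt{|n-m|/N}$.

Let $y_n=Z_{q_n}-\beta_nF_n$, so that $v_n'=\sum_{m\leqslant n}T_m(Z_{q_m}-y_m)$. Multiplying by $v_n'$ and integrating by parts,
\[
\|v_n'\|^2\leqslant T_n\E[k_n]+\|v_n'\|\sum_mT_m\|y_m\| .
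\]
The last sum is bounded by~\eqref{eq:fisher} and~\eqref{eq:upper}. Hence, using~\eqref{eq:Y} as well,
\begin{equation}\label{eq:apriori}
\max_n\left(\|p_n\|+\|r_n\|\right)\leqslant C,\qquad
\sum_{n=1}^N\left(\|Y_{p_n}\|^2+\|Y_{q_n}\|^2+\delta_n^2\right)\leqslant\frac CN,\qquad
\left|\E[p_n^2]-T_n\right|\leqslant C\|Y_{p_n}\| .
\end{equation}
The identities $\E[\cL r_n]=\E[\cL p_n]=0$ imply that $\E[p_n]=\E[v_n']=0$. We say that a sequence of sites $n_N$ is in the bulk if $\min(n_N,N-n_N)\to\infty$.

\begin{lemma}\label{lem:local}
Let $n_N$ be in the bulk, with $T_{n_N}\to T$. Then the law of the configuration seen from $n_N$ converges to $\nu_T$ against all continuous local functions of at most quadratic growth.
\end{lemma}

\begin{proof}
\emph{Limit points.} By~\eqref{eq:apriori} these laws are tight, and each limit point $\mu$ satisfies $\mu(\partial_\alpha^*\varphi)=0$ for all directions $\alpha$ and all $\varphi\in\cS$. The marginal of $\mu$ on a finite window, divided by the Gibbs density, is thus invariant under all translations which preserve $\sum r_n$. It follows that the momenta are independent Gaussians of variance $T$, independent of the stretches, and that the stretches are exchangeable.

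By de Finetti's theorem, the stretches are conditionally independent with a random common law $\chi$. Set $\tau=\chi(v')$. Take $\alpha=q_1$ and $\varphi=\psi(r_0)\prod_{m=2}^l\psi_m(r_m)$. As the products $\prod_m\chi(\psi_m)$ generate the $\sigma$-field of $\chi$, we obtain $T\chi(\psi')=\chi((v'-\tau)\psi)$ almost surely. So $\chi$ has a density proportional to $\mathrm e^{-(v(r)-\tau r)/T}$. Its mean $\bar r(\tau)$ is strictly increasing in $\tau$, and $\mu(\tau)=\mu(v_0')=0$. Therefore
\begin{equation}\label{eq:mixture}
\mu(r_0v_0')=T+\mu\big(\tau\,(\bar r(\tau)-\bar r(0))\big)\geqslant T,
\end{equation}
with equality if and only if $\tau=0$ almost surely, that is, $\mu=\nu_T$.

\emph{Virial identity.} Define positions by $q_{n+1}-q_n=r_n$ and $\sum_{b\in\cP}q_b=0$. Then $\cL q_n=p_n-\bar p$, where $\bar p$ is the average of the thermostatted momenta. Stationarity applied to $\sum_nq_np_n+\frac\gamma2\sum_{b\in\cP}q_b^2$ gives
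\[
\sum_{n<N}\E[r_nv_n']=\sum_n\E[p_n^2]-\E\Big[\bar p\sum_np_n\Big].
\]
By~\eqref{eq:Y} and~\eqref{eq:apriori}, the last term is at most $C+C\sum_b\|Y_{p_b}\|\leqslant C$ in modulus. The bounded numbers $\Theta_n=\E[r_nv_n']-T_n$ thus satisfy $\sum_n\Theta_n=\mathrm O(1)$. Since $rv'(r)\geqslant0$, Fatou's lemma and~\eqref{eq:mixture} show that $\liminf\Theta_{m_N}\geqslant0$ for every sequence $m_N$ in the bulk. Hence $\sum_n|\Theta_n|=o(N)$.

We can therefore choose $m_N$ in the bulk, with $m_N-n_N=o(N)$, such that $\Theta_{m_N}$ and $\Theta_{m_N+1}$ tend to zero. By~\eqref{eq:mixture}, the law seen from $m_N$ converges weakly to $\nu_T$. The means of $rv'(r)\geqslant k_-r^2$ converge at these two bonds, so their squared stretches are uniformly integrable. In particular $\E[v'_{m_N}v'_{m_N+1}]\to0$.

\emph{From $m_N$ to $n_N$.} Set $\tau_n=T_{n+1}Y_{r_n}=v_n'+T_{n+1}Z_{r_n}$. Since $Y_{r_n}=-\sum_{m\leqslant n}Y_{q_m}$, we have $\|\tau_n-\tau_m\|\leqslant C\sqrt{|n-m|/N}$. Integration by parts gives
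\[
\E[v_n'v_m']=\E[v_n'\tau_m]\quad(n\neq m),\qquad \E[(v_n')^2]=T_{n+1}\E[k_n]+\E[v_n'\tau_n].
\]
Off the diagonal, $\E[v_n'v_m']$ thus changes by $o(1)$ when one index moves by $o(N)$. It follows that $\E[v'_{n_N+i}v'_{n_N+j}]\to0$ for all fixed $i\neq j$. For a limit point $\mu$ at $n_N$, Jensen's inequality and Fatou's lemma give
\[
\mu(\tau^2)\leqslant\mu\Big(\Big(\frac1l\sum_{i=1}^lv_i'\Big)^2\Big)\leqslant\frac Cl\qquad\text{for every } l,
\]
so that $\mu=\nu_T$. The diagonal identity gives $\E[(v'_{n_N+i})^2]\to T\,\E_T[v'']=\E_T[(v')^2]$, and~\eqref{eq:apriori} gives $\E[p^2_{n_N+i}]\to T$. The squares of all coordinates are therefore uniformly integrable, which concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fourier}}

Let $\beta^N$ be the piecewise affine function on $[0,1]$ equal to $\beta_n$ at $n/N$ and to $\beta_1$ at $0$. Let $\mathfrak m_N$ be the measure with mass $N(\|Y_{p_n}\|^2+\|Y_{q_n}\|^2+\delta_n^2)$ at $n/N$. By~\eqref{eq:apriori} and Theorem~\ref{th:bounds}, every subsequence has a further subsequence along which:
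\begin{itemize}
\item $NJ_N$ converges to some $\bar J$;
\item $\beta^N$ converges uniformly to a positive function $\beta\in\mathrm H^1(0,1)$;
\item $\mathfrak m_N$ converges weakly to a finite measure $\mathfrak m$.
\end{itemize}
Set $T(x)=1/\beta(x)$, so that $T(0)=\TL$ and $T(1)=\TR$.

For almost every $x\in(0,1)$, the function $\beta$ is differentiable at $x$ and $\mathfrak m([x-\varepsilon,x+\varepsilon])=\mathrm O(\varepsilon)$. Fix such a point, and write $T=T(x)$. For each large $k$, choose $N=N_k\geqslant k^2$ in the subsequence such that
\[
\|\beta^N-\beta\|_\infty\leqslant k^{-2},\qquad \mathfrak m_N\left([x-2/k,x+2/k]\right)\leqslant C_x/k,
\]
with $C_x$ independent of $k$. Let $\Lambda_k=\{i\in\Z:|iM/N-x|\leqslant1/k\}$. By Lemma~\ref{lem:local}, the assumptions of Lemma~\ref{lem:limits} hold for $\mu_k=\pi$ and $\xi^k=NY$. We extract a limiting field $\xi$, together with the limits
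\[
d_n=\lim_{k\to\infty}\frac N{|\Lambda_k|}\sum_{i\in\Lambda_k}\delta_{n+iM}.
\]
The sequence $d$ is $M$-periodic and vanishes outside $\cP$. By telescoping, $d_1+d_M=M\beta'(x)$.

The operators $\partial_\alpha^U=-\partial_\alpha+\partial_\alpha U$ commute, and $\E[Y_\alpha\partial^U_{\alpha'}\varphi]=\E[\partial_\alpha^U\partial^U_{\alpha'}\varphi]$. The temperatures converge to $T$ uniformly on the sites involved, so $\xi$ is closed. Moreover $\E[Y_{q_n}]=\E[\partial_{q_n}U]=0$. By Lemma~\ref{lem:closed}, $\xi\in\cG_T$.

Next, the generator can be written as
\[
\cL\varphi=\sum_nT_n\left(\partial^U_{p_n}\partial_{q_n}\varphi-\partial^U_{q_n}\partial_{p_n}\varphi-\gamma_n\partial^U_{p_n}\partial_{p_n}\varphi-\delta_nv_n'\partial_{p_n}\varphi\right).
\]
The fact that the control variate $\cL\varphi$ has mean zero therefore reads
\[
\sum_nT_n\,\E\left[\gamma_nY_{p_n}\partial_{p_n}\varphi+Y_{q_n}\partial_{p_n}\varphi-Y_{p_n}\partial_{q_n}\varphi\right]=-\sum_nT_n\delta_n\,\E[v_n'\partial_{p_n}\varphi].
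\]
Apply this identity to $\varphi\circ\theta^i$ with $\varphi\in\cS$, multiply by $N$ and average over $i\in\Lambda_k$. In the limit $B(\xi,D\varphi)=\ell_d(D\varphi)$, and by density
\begin{equation}\label{eq:transposed}
B(\xi,\eta)=\ell_d(\eta)\qquad\text{for all }\eta\in\cG_T .
\end{equation}

By~\eqref{eq:Y}, $J_N=-T_b\E[Y_{p_b}v_b']$ for every thermostat $b<N$. Hence $\bar J=T\ell_\lambda(\xi)$ whenever $\lambda_1+\lambda_M=1$. Using successively~\eqref{eq:cell}, \eqref{eq:transposed} and~\eqref{eq:optimal},
\[
\bar J=T\ell_{\lambda_*}(\xi)=T\,B(\xi,\zeta^{\lambda_*})=T\ell_d(\zeta^{\lambda_*})=TMg(T)\,\beta'(x)=-\kappa_M(T(x))\,T'(x).
\]
This holds for almost every $x$, and $\kappa_M$ is continuous. Integrating gives $\int_{T(x)}^{\TL}\kappa_M=\bar Jx$, and in particular $\bar J=\int_{\TR}^{\TL}\kappa_M$.

The lower bound of Theorem~\ref{th:bounds} now shows that $\int_{\TR}^{\TL}\kappa_M\geqslant(\TL-\TR)/C_M$ for all $\TR<\TL$ in $[T_-,T_+]$. By continuity $\kappa_M\geqslant1/C_M$ on this interval, which is arbitrary. Equation~\eqref{eq:profile} thus determines $T(\cdot)$ uniquely, and the whole sequence converges. The remaining statements follow from~\eqref{eq:apriori} and Lemma~\ref{lem:local}. \qed

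\section{Technical results used in Sections~\ref{s:model} and~\ref{s:strategy}}\label{ap:technical}

\subsection{Proofs of Proposition~\ref{prop:fixedN} and Lemma~\ref{lem:score}}\label{ap:fixedN}

Here $N$ is fixed and constants may depend on it. We also consider $\cL_\varepsilon=\cL+\varepsilon\Delta$ for $0\leqslant\varepsilon\leqslant1$, where $\Delta$ is the Laplacian in all the variables.

We use the following theorem of Bogachev and R\"ockner~\cite{BR}; see also~\cite[Section~3.1]{BKRS}. Let $\mu$ be a probability measure on $\R^m$ and $\mathbf b\in\mathrm L^2(\mu)$ a vector field such that $\mu(\Delta\varphi+\mathbf b\cdot\nabla\varphi)=0$ for all $\varphi\in C_c^\infty$. Then $\mu$ has a density $\varrho$ with finite Fisher information, and $\nabla\varrho/\varrho$ is the orthogonal projection of $\mathbf b$ on the closure of $\nabla C_c^\infty$ in $\mathrm L^2(\mu)$. In particular, taking $\mathbf b=\nabla\varrho/\varrho$, the logarithmic gradient of any density with finite Fisher information lies in this closure.

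\paragraph{Existence and moments.}
Let $H=\sum_ne_n$ and $(z_1,\dots,z_{2N-1})=(p_1,v_1',p_2,\dots,v'_{N-1},p_N)$, with $z_0=z_{2N}=0$. Then $H$ is comparable to $|z|^2$. The first order part $X$ of $\cL$ satisfies $XH\leqslant-\gamma z_1^2$. Moreover $Xz_m=h_mz_{m+1}+\mathrm O(|z_{m-1}|+|z_m|)$, where $h_m$ is bounded above and below by positive constants. Hence
\[
-X(z_mz_{m+1})\leqslant-cz_{m+1}^2+C\left(z_{m-1}^2+z_m^2+|z_mz_{m+2}|\right).
\]
Set $\mathcal W=H-\sum_{m=1}^{2N-2}t_mz_mz_{m+1}$ with $t_m=t^{1-2^{-m}}$. As $t\to0$ we have $t_m=o(t_{m-1})$ and $t_m^2=o(t_{m-1}t_{m+1})$. For small $t$, the function $\mathcal W$ is therefore comparable to $H$, and $X\mathcal W\leqslant-c\mathcal W$.

The first and second derivatives of $\mathcal W$ grow at most linearly. Thus $\cL_\varepsilon\mathcal W^l\leqslant-c_l\mathcal W^l+C_l$ for each integer $l\geqslant1$, uniformly in $\varepsilon$ and locally uniformly in the temperatures. Invariant probability measures $\pi_\varepsilon$ exist, and their moments are bounded with the same uniformity.

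\paragraph{Uniqueness.}
Since $v''>0$, the commutators~\eqref{eq:commutators} show that H\"ormander's condition holds, starting from $\partial_{p_1}$. The dynamics is also controllable through the first particle. Indeed, $v'$ is a diffeomorphism of $\R$, so any smooth function $p_N(t)$ determines successively $r_{N-1},p_{N-1},\dots,p_1$ and the control. The state at time $t$ is in bijection with the derivatives of $p_N$ of order $0$ to $2N-2$ at that time, and these can be prescribed at two different times.

By the support theorem the process is irreducible. It is strong Feller, so its invariant probability measure $\pi$ is unique~\cite{RB}. Together with the moment bounds, uniqueness implies that $\pi_\varepsilon\to\pi$ weakly and that $\E[p_n^2]$ depends continuously on the temperatures.

\paragraph{Identities for the logarithmic derivatives.}
Let $\mathcal C$ be the space of smooth functions whose derivatives of order at least one are bounded. By Assumption~\ref{as:v} and the additivity of the noise, it is invariant under the semigroup. It is therefore a core for $\cL_\varepsilon$ in $\mathrm L^2(\pi_\varepsilon)$. By truncation, so is $C_c^\infty$.

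Suppose that $\pi_\varepsilon$ has finite Fisher information, and use the notation of Section~\ref{ss:score} for this measure. For $\varphi\in\mathcal C$,
\[
\E[Z_\alpha\cL_\varepsilon\varphi]=-\E[\partial_\alpha\cL_\varepsilon\varphi]=-\E\big[[\partial_\alpha,\cL]\varphi\big].
\]
By~\eqref{eq:commutators} and another integration by parts, $Z_\alpha$ is in the domain of $\cL_\varepsilon^*$, and
\begin{equation}\label{eq:Z}
\cL_\varepsilon^*Z_{p_n}=Z_{q_n}-\gamma_nZ_{p_n},\qquad \cL_\varepsilon^*Z_{q_n}=(\cV Z_p)_n .
\end{equation}
For $\varepsilon=0$, the identities $\E[\cL(p_n\varphi)]=\E[\cL(F_n\varphi)]=0$ give in the same way
\[
\cL^*p_n=-F_n-\gamma_np_n+2\gamma_nT_nY_{p_n},\qquad \cL^*F_n=-(\cV p)_n .
\]
The first part of Lemma~\ref{lem:score} follows by linear combination.

Still for $\varepsilon=0$, let $\varphi\in C_c^\infty$ depend only on $(p_1,r_1,\dots,p_n)$. Denote by $\mathbf b$ the drift of the chain formed by the first $n$ particles with a free right end. The equation $\E[\cL\varphi]=0$ reads
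\[
\E\Big[\mathbf b\cdot\nabla\varphi+v_n'\partial_{p_n}\varphi-\sum_{c\leqslant n}\gamma_cT_c\,(\Pi_nZ_{p_c})\,\partial_{p_c}\varphi\Big]=0 .
\]
The logarithmic gradient of the marginal density of these variables has the components $\Pi_nZ_\alpha$. By the theorem quoted above, we may substitute it for $\nabla\varphi$. Since $\operatorname{div}\mathbf b=-\sum_{c\leqslant n}\gamma_c$, this gives
\[
\sum_{c\leqslant n}\gamma_c\left(T_c\|\Pi_nZ_{p_c}\|^2-1\right)=\E[v_n'\,\Pi_nZ_{p_n}].
\]
This is~\eqref{eq:balance}, because $\E[p_cZ_{p_c}]=-1$.

\paragraph{Finiteness of the Fisher information.}
For $\varepsilon>0$, the measure $\pi_\varepsilon$ has finite Fisher information, by the quoted theorem and a linear change of variables. The last computation, for $n=N$, now contains an additional nonnegative term on the left. It gives $T_1\|Z_{p_1}\|^2\leqslant|\cP|$. By~\eqref{eq:Z} and~\eqref{eq:continuation}, the Fisher information of $\pi_\varepsilon$ is at most $C_1/T_1$, where $C_1$ depends neither on $\varepsilon$ nor on the temperatures. By weak lower semicontinuity, the same bound holds for $\pi$. This completes the proof of Lemma~\ref{lem:score}.

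\paragraph{Self-consistent profiles.}
Fix $T_1=\TL$ and $T_N=\TR$. Since $\E[p_bZ_{p_b}]=-1$, we have $\E[p_b^2]\geqslant\TL/C_1$ for every choice of the inner temperatures. For $A>\TL/C_1$, the map $(T_b)_b\mapsto(\min(\E[p_b^2],A))_b$ is thus a continuous map from the cube $[\TL/C_1,A]^{\cP\setminus\{1,N\}}$ to itself. By Brouwer's theorem it has a fixed point.

At this point $T_b\leqslant\E[p_b^2]$ for all inner thermostats. The energy balance $\sum_{b\in\cP}(\E[p_b^2]-T_b)=0$ then gives $\E[p_1^2]\leqslant\TL+\TR$. By~\eqref{eq:continuation} applied to $(p,F)$, all the $\E[p_n^2]$ are bounded independently of $A$. For large $A$ the fixed point is therefore self-consistent. \qed

\subsection{Proof of Lemma~\ref{lem:closed}}\label{ap:closed}

Let $\eta$ be a field orthogonal to $\cG_T$. This means that
\begin{equation}\label{eq:orthogonal}
\sum_\alpha\E_T[\eta_\alpha\partial_\alpha\varphi]=0
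\end{equation}
for all $\varphi\in\cS$, and hence for all local $\varphi\in\mathrm H^1(\nu_T)$. We have to show that $(\xi,\eta)=0$.

Define $\Sigma_0=0$ and $\Sigma_{n-1}-\Sigma_n=\xi_{q_n}$. The $\xi_{q_n}$ have mean zero, so the mean ergodic theorem gives $\|\Sigma_n\|=o(|n|)$. Let $\cF_l$ be generated by $p_{-l},\dots,p_l$ and $r_{-l-1},\dots,r_l$. In these variables, the directions $p_n,q_n$ with $|n|\leqslant l$ span the hyperplanes on which the sum of the stretches is constant.

Since $\xi$ is closed, the functions $\E_T[\xi_\alpha|\cF_l]$ define a closed one-form on almost every such hyperplane. There is thus an $\cF_l$-measurable function $u_l$ such that $\partial_\alpha u_l=\E_T[\xi_\alpha|\cF_l]$ for these directions. In particular
\[
(\partial_{r_n}-\partial_{r_m})u_l=\E_T[\Sigma_n-\Sigma_m|\cF_l],\qquad -l-1\leqslant n,m\leqslant l .
\]
The conditional Gibbs measures on the hyperplanes are uniformly log-concave. They satisfy a Poincar\'e inequality with constant $T/\min(1,k_-)$~\cite{BL}. Choosing $u_l$ with mean zero on each hyperplane, we obtain
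\[
\|u_l\|^2\leqslant C\sum_{|n|\leqslant l+1}\left(\|\xi_{p_n}\|^2+\|\Sigma_n\|^2\right)=o(l^3).
\]

Now set $\varphi=\E_T[u_{2l}|\cF_l]$. For the directions at sites $|n|\leqslant l$ we have $\partial_\alpha\varphi=\E_T[\xi_\alpha|\cF_l]$. Let $-l-1\leqslant n\leqslant l<m\leqslant2l$. For an $\cF_l$-measurable test function $\psi$, we can write $\partial_{r_n}^*\psi=(\partial_{r_n}-\partial_{r_m})^*\psi+\beta v_m'\psi$. Integrating against $u_{2l}$ and averaging over $m$ gives
\[
\partial_{r_n}\varphi=\E_T\Big[\frac1l\sum_{m=l+1}^{2l}\left(\Sigma_n-\Sigma_m+\beta v_m'u_{2l}\right)\,\Big|\,\cF_l\Big].
\]
The average of the $v_m'$ is independent of $\cF_l$ and has norm $\mathrm O(l^{-1/2})$. By the conditional Cauchy--Schwarz inequality, $\|\partial_{r_n}\varphi\|\leqslant o(l)+Cl^{-1/2}\|u_{2l}\|=o(l)$. In particular $\varphi\in\mathrm H^1(\nu_T)$.

Insert $\varphi$ in~\eqref{eq:orthogonal}. Beyond the sites $|n|\leqslant l$, only the directions $q_{l+1}$ and $q_{-l-1}$ contribute, and their contributions are $o(l)$. For a direction $\alpha$ at site $n$, martingale convergence and translation invariance show that $\|\xi_\alpha-\E_T[\xi_\alpha|\cF_l]\|$ tends to zero as $l-|n|\to\infty$. Hence
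\[
0=\frac{2l}M\,(\xi,\eta)+o(l),
\]
and $(\xi,\eta)=0$. \qed

\end{document}
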